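\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\LARGE Nested Threshold Policies for Participant Inflow\\[4pt] Management in Brownian Networks}\\[12pt]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent A clinic that recruits voluntary participants must weigh the cost of promotion against congestion and idle capacity. Ata, Lee and Tongarlak (2023) treated the clinic as a single Brownian queue and showed that a nested threshold policy has the least long-run average cost within a class of stable stationary policies. We extend their theorem to open single-class networks with any number of stations and any routing. We assume that the noise is nondegenerate, that the network is stable without promotion, that all activities add inflow in a common direction whose participants reach every station, and that the linear holding cost rate does not rise, on average, when a participant moves on. We prove that a nested threshold policy is optimal among all adapted controls, both in expectation and almost surely. Up to null sets it is the only optimal stationary Markov policy, and its promotion regions obey explicit bounds. We also determine when the policy is monotone, in the sense that arrivals never turn a promotion on and service completions never turn one off. This holds for all admissible costs and drifts if and only if each station receives promoted participants from exactly one place.
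\end{abstract}

\section{Introduction}\label{sec:intro}

A public health clinic is seldom a single queue. Participants register, are screened, receive a service and are observed, and some are sent back to an earlier step. One campaign may also draw people to several sites at once. A manager who advertises in order to keep one station busy therefore adds to the lines at the others, and the decision to advertise depends on the whole vector of queue lengths.

\citet{ALT} solve this problem for one queue. They model it as a reflected Brownian motion whose drift can be raised by $K$ promotion activities, with a linear holding cost and a penalty for idleness. Their main theorem identifies a policy that is optimal among stationary Markov policies whose drift is negative and bounded away from zero for long queues. The policy has nested thresholds, with cheaper activities kept on up to longer queues.

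We keep their activities and costs, and replace the queue by a Brownian network of $d$ stations. Routing may include splits, merges and feedback. Under assumptions (A1)--(A3) of Section~\ref{sec:model}, which hold in their model, we prove three results. Theorem~\ref{thm:opt} gives a feedback policy that is optimal among all adapted controls, in expectation and almost surely, and is essentially the only optimal stationary Markov policy. Theorem~\ref{thm:nested} shows that it has nested thresholds along the direction of inflow, says exactly which activities are ever used, and bounds the regions in which they are used. The case $d=1$ gives the earlier theorem, with a larger class of competing policies and a stronger sense of optimality. Theorem~\ref{thm:mono} shows that the policy is monotone in the workload for all admissible data if and only if the flow of promoted participants never merges. For $d\ge2$ we do not obtain closed formulas for the thresholds.

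For one queue, the Bellman equation is an ordinary differential equation, which can be solved by shooting on the average cost. Here it is an elliptic equation in an unbounded orthant, with oblique boundary conditions that meet at edges and corners. We extend the value function to all of $\R^d$, where it is convex and satisfies a one-sided inequality for the unreflected Brownian motion. These two facts bound its second derivatives across the boundary, corners included. The derivatives of the marginal cost of inflow then solve a linear equation in divergence form, and this shows that the switching surfaces are regular inside the orthant.

\paragraph{Literature Review.}
Structural results for drift control are mostly one-dimensional. \citet{AHS05} solve an average cost problem on an interval, and \citet{GW} add holding costs and a choice of buffer size. The closest paper is \citet{ALT}, from which we take the cost structure and the substitution that removes the idleness penalty. \citet{NPY} prove that a threshold policy is optimal in a discounted problem driven by a one-dimensional L\'evy process.

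Our state process is the reflected Brownian motion of \citet{HR}, which approximates open queueing networks in heavy traffic \citep{Reiman}. \citet{BB} characterize the value of an ergodic control problem in a polyhedral cone through viscosity solutions, under a stability condition on all controls. Here promotion may destabilize the network. \citet{AHS23} compute drift controls in the orthant with neural networks, and \citet{AGHS} use such controls to design policies for processing networks. The former paper assumes that the Bellman equation has a smooth solution and leaves existence aside. For the problems considered here, we construct a solution that is regular enough for verification and derive the form of the policy.

Monotonicity under service completions is a classical theme for Markovian networks, such as series and cycles of exponential queues; see \citet{WS} and \citet{VW}. The positive half of Theorem~\ref{thm:mono} is a Brownian counterpart of their results. Its proof uses the lattice method of \citet{Topkis}, with an extra coordinate as in the treatment of lost sales by \citet{Zipkin}. We also borrow three other tools: the vanishing discount method \citep{ABG}, domination by a normally reflected process \citep{BC}, and the use of convexity to obtain regularity, which is familiar in singular control \citep{MT,CQ}.

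\section{Model}\label{sec:model}

Vector inequalities are componentwise, and $x>0$ means that every component is positive. We write $\cO=(0,\infty)^d$, $e_j$ for the unit vectors and $\one$ for the vector of ones.

A participant who leaves station $i$ goes to station $j$ with probability $P_{ij}$. The matrix $P$ is substochastic, with zero diagonal and spectral radius below one. Let $R=I-P^\top$, with columns $R_1,\dots,R_d$, so that $R^{-1}=\sum_{n\ge0}(P^\top)^n\ge I$. Activity $k\in\{1,\dots,K\}$ adds the drift $\mu_kb$ at cost rate $c_k\mu_k$, where $\mu_k>0$ and $0<c_1<\dots<c_K$. The vector $b$ records where promoted participants enter.

Let $X$ be a $(0,\Sigma)$ Brownian motion with $X(0)=0$, relative to some filtration $(\mathcal F_t)$ that satisfies the usual conditions. A \emph{control} is any progressively measurable process $\delta$ with values in $[0,1]^K$. Given $z\in\R^d_+$, the queue lengths $Z$ and the idleness $L$ satisfy
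\begin{align}
&Z(t)=z+X(t)+\theta_0t+b\,U(t)+RL(t)\ge0,\qquad U(t)=\int_0^t\mu\cdot\delta(s)\,ds,\label{eq:Z}\\
&L\text{ is continuous and nondecreasing},\quad L(0)=0,\quad \int_0^\infty Z_j\,dL_j=0\ \text{ for all }j.\label{eq:L}
\end{align}
The manager minimizes $\limsup_{t\to\infty}\E\,\cC(t)/t$, where
\[
\cC(t)=\int_0^t\Big(h\cdot Z(s)+\sum_{k=1}^Kc_k\mu_k\delta_k(s)\Big)ds+p\cdot L(t).
\]
A \emph{stationary Markov policy} sets $\delta(t)=\delta(Z(t))$ for a Borel function $\delta(\cdot)$. By Girsanov's theorem, the resulting equation has a weak solution that is unique in law. We assume the following throughout.
\begin{itemize}
\item[(A1)] $\Sigma$ is positive definite and $\gamma:=-R^{-1}\theta_0>0$.
\item[(A2)] $b\ge0$ and $a:=R^{-1}b>0$.
\item[(A3)] $p\ge0$, $h>0$ and $R^\top h\ge0$.
\end{itemize}
Assumption (A1) is the usual stability condition for the network without promotion. In (A2), $a_j$ is the number of visits to station $j$ generated by a unit of promotion, so every station is reached. The last part of (A3) reads $h_i\ge\sum_jP_{ij}h_j$. It holds for every routing matrix when waiting is equally costly at all stations. The model of \citet{ALT} has $d=1$ and $R=b=1$.

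The $j$th component of $R^{-1}z$ counts the visits to station $j$ that the participants now present have yet to complete. Accordingly, define the \emph{workload order} on $\R^d$ by
\[
x\preceq x'\iff R^{-1}x\le R^{-1}x'\iff x'=x+Rl\ \text{ for some }l\ge0.
\]
Note that $x\le x'$ implies $x\preceq x'$, and that $x\preceq x'$ implies $h\cdot x\le h\cdot x'$ by (A3).

We need the reflection map for paths that may start outside the orthant. Call $\tilde L$ \emph{feasible} for a continuous path $\xi:[0,\infty)\to\R^d$ if it is continuous, nonnegative and nondecreasing, and $\xi+R\tilde L\ge0$. The following lemma is classical \citep{HR,CY}. Proofs that do not follow their statements are in Appendix~\ref{app}.

\begin{lemma}\label{lem:refl}
Every continuous $\xi$ has a least feasible function $L$. Let $Z=\Gamma(\xi):=\xi+RL$.
\begin{itemize}
\item[i)] $Z(t)\preceq\xi(t)+R\tilde L(t)$ for all $t$ and all feasible $\tilde L$.
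\item[ii)] $L$ is the only feasible function with $L_j(0)Z_j(0)=0$ and $\int Z_j\,dL_j=0$ for all $j$. Consequently $Z(t+\cdot)=\Gamma(Z(t)+\xi(t+\cdot)-\xi(t))$ for $t\ge0$.
\item[iii)] The maps $\xi\mapsto L$ and $\Gamma$ are Lipschitz in the supremum norm on each $[0,t]$, with a constant that depends only on $P$.
\end{itemize}
\end{lemma}

Let $\Pi x$ be the reflection of the constant path $x$. Thus $\Pi x=x+Rl$ for the least $l\ge0$ with $x+Rl\ge0$. By ii),
\begin{equation}\label{eq:Pi}
\Pi(z-tR_j)=z\qquad\text{if } z\ge0,\ z_j=0,\ t\ge0.
\end{equation}

We next remove the idleness penalty. Let $\kappa=(R^\top)^{-1}p\ge0$, and put
\[
r_k=p\cdot a-c_k,\qquad \eta=\sum_k\mu_kr_k^+,\qquad \hat c(\delta)=\eta-\sum_k\mu_kr_k\delta_k\ge0.
\]
Here $r_k$ is the idleness penalty saved by a unit of activity $k$, net of its price, and $r_1>\dots>r_K$. Taking the inner product of (\ref{eq:Z}) with $\kappa$ gives
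\begin{equation}\label{eq:CJ}
\cC(t)=J(t)+(p\cdot\gamma-\eta)t+\kappa\cdot(Z(t)-z-X(t)),\qquad J(t):=\int_0^t\big(h\cdot Z+\hat c(\delta)\big)ds.
\end{equation}
Below, $C$ denotes a constant that may change from line to line, and $X^*(t)=\sup_{s\le t}|X(s)|$.

\begin{lemma}\label{lem:path}
Under every control and for every $z\ge0$, the following hold almost surely.
\begin{itemize}
\item[i)] $|Z(t)-Z(s)|+|L(t)-L(s)|\le C(X^*(t)+t-s)$ for $s\le t$.
\item[ii)] $|Z(t)|\le|z|+CX^*(t)+C\sqrt{J(t)}$.
\item[iii)] $Z$ spends zero time in any given Lebesgue null subset of $\R^d_+$.
\end{itemize}
The constants do not depend on the control or on $z$.
\end{lemma}

\section{Solution to the Network Control Problem}\label{sec:sol}

Let $\cA F=\frac12\tr(\Sigma D^2F)+\theta_0\cdot\nabla F$. The Bellman equation asks for a constant $\beta$ and a function $f$ with
\[
\beta=\cA f+h\cdot z+\min_{\delta\in[0,1]^K}\sum_k\mu_k\delta_k\,(b\cdot\nabla f+c_k)\ \text{ in }\cO,\qquad R_j\cdot\nabla f=-p_j\ \text{ if }z_j=0.
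\]
Substitute $g(z)=f(z)+\kappa\cdot z$ and $\lambda=\beta-p\cdot\gamma+\eta$, and define
\[
H(y)=\min_{\delta\in[0,1]^K}\{\hat c(\delta)+y\,\mu\cdot\delta\}=\eta-\sum_k\mu_k(r_k-y)^+ .
\]
The function $H$ is concave and Lipschitz, $H(0)=0$, and $0\le H\le\eta$ on $[0,\infty)$. The equation becomes
\begin{align}
&\lambda=\cA g(z)+h\cdot z+H(b\cdot\nabla g(z)),&& z\in\cO,\label{eq:B}\\
&R_j\cdot\nabla g(z)=0,&& z\ge0,\ z_j=0.\label{eq:BC}
\end{align}
We call $v=b\cdot\nabla g$ the \emph{marginal cost of inflow}. Our candidate policy uses an activity when its net benefit exceeds this cost:
\begin{equation}\label{eq:policy}
\delta^*_k(z)=1_{\{v(z)<r_k\}},\qquad k=1,\dots,K.
\end{equation}
Section~\ref{sec:bell} constructs $g$, Section~\ref{sec:ver} proves that $\delta^*$ is optimal, and Section~\ref{sec:shape} describes its shape.

\subsection{Solving the Bellman Equation}\label{sec:bell}

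We use two interior results from \citet{GT}.
\begin{itemize}
\item[(E1)] If $F\in W^{2,\infty}_{\rm loc}(\cO)$ and $\tr(\Sigma D^2F)$ agrees almost everywhere with a locally Lipschitz function, then $F\in W^{3,q}_{\rm loc}(\cO)$ for all $q<\infty$ (Theorem 9.19). Hence $F$ is locally $C^{2,\nu}$ for all $\nu<1$.
\item[(E2)] Let $B$ be a bounded measurable vector field. A continuous nonnegative weak solution $\varphi\in W^{1,2}_{\rm loc}(\cO)$ of $\dv(\frac12\Sigma\nabla\varphi+B\varphi)=0$ is either identically zero or everywhere positive (Harnack's inequality, Theorem 8.20 and Corollary 8.21).
\end{itemize}

For $\alpha\in(0,1]$ and any $x\in\R^d$, define
\[
V_\alpha(x)=\inf_\delta\E\int_0^\infty e^{-\alpha t}\big(h\cdot Z(t)+\hat c(\delta(t))\big)dt,
\]
where $Z$ is the reflection of $x+X(t)+\theta_0t+bU(t)$. In this definition only, controls are adapted to the augmented filtration of $X$.

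\begin{lemma}\label{lem:basic}
The function $V_\alpha$ is Lipschitz, convex and nondecreasing for $\preceq$ on $\R^d$. Moreover, $V_\alpha(x)=V_\alpha(\Pi x)\ge V_\alpha(0)\ge0$, and for $t\ge0$,
\begin{equation}\label{eq:DPP}
V_\alpha(x)=\inf_\delta\E\Big[\int_0^te^{-\alpha s}\big(h\cdot Z+\hat c(\delta)\big)ds+e^{-\alpha t}V_\alpha(Z(t))\Big].
\end{equation}
\end{lemma}

The next lemma is the reason for working on all of $\R^d$. It treats faces, edges and corners in the same way as interior points.

\begin{lemma}\label{lem:reg}
The gradient of $V_\alpha$ exists and is locally Lipschitz on $\R^d$. Almost everywhere,
\begin{equation}\label{eq:hess}
|D^2V_\alpha|\le C(\alpha V_\alpha+|\nabla V_\alpha|),
\end{equation}
where $C$ depends only on $\Sigma$ and $\theta_0$. Moreover, $V_\alpha$ satisfies (\ref{eq:BC}).
\end{lemma}

\begin{proof}
Under any control, $Z(t)=x+X(t)+\theta_0t+R(aU(t)+L(t))\succeq x+X(t)+\theta_0t$. The running cost is nonnegative, so (\ref{eq:DPP}) and monotonicity give
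\begin{equation}\label{eq:key}
V_\alpha(x)\ge e^{-\alpha t}\,\E V_\alpha(x+X(t)+\theta_0t),\qquad x\in\R^d,\ t\ge0.
\end{equation}
This inequality is invariant under translation. It therefore holds for every mollification $F$ of $V_\alpha$, and letting $t\downarrow0$ gives $\cA F\le\alpha F$ on $\R^d$. Since $D^2F$ is positive semidefinite,
\[
|D^2F|\le C\tr(\Sigma D^2F)\le C(\alpha F+|\nabla F|).
\]
The right side is locally bounded, uniformly as the mollification is removed. This proves the regularity and (\ref{eq:hess}). Finally, if $z\ge0$ and $z_j=0$, then $V_\alpha(z-tR_j)=V_\alpha(z)$ for $t\ge0$ by (\ref{eq:Pi}). As $V_\alpha$ is differentiable at $z$, we get $R_j\cdot\nabla V_\alpha(z)=0$.
\end{proof}

\begin{lemma}\label{lem:disc}
The function $V_\alpha$ is $C^2$ in $\cO$, where it satisfies $\alpha V_\alpha=\cA V_\alpha+h\cdot z+H(b\cdot\nabla V_\alpha)$.
\end{lemma}

To let $\alpha$ tend to zero we need uniform bounds. Put
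\[
w=R^{-1}\one,\qquad \varepsilon_0=\min_j\frac{\gamma_j}{w_j},\qquad \bar\lambda=\eta+\frac1{2\varepsilon_0}\sum_jh_j\Sigma_{jj},\qquad G_\alpha=V_\alpha-V_\alpha(0).
\]

\begin{lemma}\label{lem:growth}
We have $\alpha V_\alpha(0)\le\bar\lambda$ and $0\le G_\alpha(x)\le C(1+|x|^2)$ on $\R^d$, where $C$ depends only on $(P,\theta_0,\Sigma,h,\eta)$.
\end{lemma}

\begin{proof}
For $z\ge0$, reflect each coordinate of $z+X(t)-\varepsilon_0t\one$ separately at zero. Call the result $Z^+$ and its regulator $L^+$. Since $\theta_0=-R\gamma$,
\[
Z^+(t)=z+X(t)+\theta_0t+R\big[(\gamma-\varepsilon_0w)t+R^{-1}L^+(t)\big].
\]
The bracket is feasible, so $Z\preceq Z^+$ under the control $\delta=0$. Let $Z^0$ be the process $Z^+$ started at $0$. Then $Z^0_j(t)$ is stochastically smaller than an exponential variable with mean $\Sigma_{jj}/(2\varepsilon_0)$. This gives $\alpha V_\alpha(0)\le\bar\lambda$.

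Next, (\ref{eq:key}) with $x=0$ and $t=1$ gives $\E G_\alpha(X(1)+\theta_0)\le(e^\alpha-1)V_\alpha(0)\le2\bar\lambda$. Because $G_\alpha$ is nonnegative and nondecreasing in each coordinate,
\begin{equation}\label{eq:local}
G_\alpha(x)\le\frac{2\bar\lambda}{\PP(X(1)+\theta_0\ge x)} .
\end{equation}
The right side is locally bounded and free of $\alpha$.

Let $m=\sup_{z\ge0}G_\alpha(z)/(1+|z|^2)$, which is finite because $G_\alpha$ is Lipschitz. Fix $z\ge0$ and take $t=|z|/\varepsilon_0$. The formula $Z_j^+(s)=\max\{z_j+X_j(s)-\varepsilon_0s,\,Z_j^0(s)\}$ shows that $\E|Z^+(s)|\le|z|+C$ for all $s$, and that $\E|Z^+(t)|^2\le C(1+|z|)$. Using $\delta=0$ in (\ref{eq:DPP}),
\[
G_\alpha(z)\le\E\int_0^t(h\cdot Z^++\eta)\,ds+\E G_\alpha(Z^+(t))\le C(1+|z|^2)+Cm(1+|z|).
\]
Hence $G_\alpha(z)/(1+|z|^2)\le C+m/2$ outside a ball whose radius depends only on $C$. Inside that ball (\ref{eq:local}) applies. So $m$ is bounded as claimed. For general $x$, use $G_\alpha(x)=G_\alpha(\Pi x)$ and $|\Pi x|\le C|x|$.
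\end{proof}

\begin{proposition}\label{prop:bell}
There is a sequence $\alpha_n\downarrow0$ along which $\alpha_nV_{\alpha_n}(0)\to\lambda\in[0,\bar\lambda]$ and $G_{\alpha_n}\to g$ in $C^1_{\rm loc}(\R^d)$. The function $g$ is nonnegative, convex and nondecreasing for $\preceq$. Its gradient is locally Lipschitz on $\R^d$, it lies in $W^{3,q}_{\rm loc}(\cO)$ for all $q<\infty$, and
\begin{equation}\label{eq:ggrowth}
g(x)+|\nabla g(x)|^2\le C(1+|x|^2),
\end{equation}
where $C$ depends only on $(P,\theta_0,\Sigma,h,\eta)$. The pair $(\lambda,g)$ solves (\ref{eq:B})--(\ref{eq:BC}).
\end{proposition}

\begin{proof}
Convexity and Lemma~\ref{lem:growth}, applied on the ball of radius $1+|x|$ about $x$, give $|\nabla G_\alpha(x)|\le C(1+|x|)$. Since $\alpha V_\alpha\le\bar\lambda+G_\alpha$, (\ref{eq:hess}) bounds $D^2G_\alpha$ on compact sets, uniformly in $\alpha$. The Arzel\`a--Ascoli theorem provides the sequence. The bounds, convexity, monotonicity and (\ref{eq:BC}) pass to the limit. The equation of Lemma~\ref{lem:disc} passes to the limit in the sense of distributions and gives (\ref{eq:B}) almost everywhere. Then (E1) gives the interior regularity, so (\ref{eq:B}) holds throughout $\cO$.
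\end{proof}

We fix this pair from now on, and set $\beta^*=\lambda+p\cdot\gamma-\eta$ and $\chi=\max_j\gamma_j/a_j$.

\begin{proposition}\label{prop:v}
The function $v=b\cdot\nabla g$ is continuous and nonnegative, $v(0)=0$, and
\begin{equation}\label{eq:coercive}
h\cdot z\le\lambda+\chi v(z)-H(v(z)),\qquad z\ge0.
\end{equation}
If $e\ge0$, $e\ne0$ and $e\cdot\nabla v\ge0$ throughout $\cO$, then $e\cdot\nabla v>0$ throughout $\cO$. In particular, $b\cdot\nabla v>0$ in $\cO$, and every level set of $v$ in $\R^d_+$ is Lebesgue null.
\end{proposition}

\begin{proof}
Monotonicity gives $R^\top\nabla g\ge0$, so $v=a\cdot R^\top\nabla g\ge0$. All $d$ boundary conditions hold at the origin, so $v(0)=0$. In (\ref{eq:B}) we have $\tr(\Sigma D^2g)\ge0$ and $-\theta_0\cdot\nabla g=\gamma\cdot R^\top\nabla g\le\chi v$. This proves (\ref{eq:coercive}) in $\cO$, and by continuity on the orthant. As $H(v)\ge0$, it follows that $v(z)\to\infty$ when $|z|\to\infty$ in the orthant.

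Let $\varphi=e\cdot\nabla v$, which is continuous and lies in $W^{1,2}_{\rm loc}(\cO)$. The chain rule for positive parts gives $e\cdot\nabla[H(v)]=(\mu\cdot\delta^*)\varphi$ almost everywhere. Differentiate (\ref{eq:B}) in the directions $b$ and $e$, in the sense of distributions. The linear term disappears, and what remains is
\[
\dv\Big(\tfrac12\Sigma\nabla\varphi+\big(\theta_0+(\mu\cdot\delta^*)\,b\big)\varphi\Big)=0\qquad\text{in }\cO.
\]
Since $v(z+te)\to\infty$ as $t\to\infty$, the function $\varphi$ is not identically zero. By (E2) it is positive. The choice $e=b$ is allowed because $b\cdot\nabla v=b^\top D^2g\,b\ge0$. So each line parallel to $b$ meets a level set of $v$ at most once in $\cO$, and the level set is null by Fubini's theorem.
\end{proof}

\subsection{Optimality of the Candidate Policy}\label{sec:ver}

The loss from choosing $\delta$ when the marginal cost of inflow is $y$ is
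\[
\Delta(y,\delta):=\hat c(\delta)+y\,\mu\cdot\delta-H(y)=\sum_k\mu_k\,|r_k-y|\,\big|\delta_k-1_{\{y<r_k\}}\big|\ge0.
\]

\begin{lemma}\label{lem:ito}
Under every control and for every $z\ge0$,
\begin{align}
J(t)+g(Z(t))&=g(z)+\lambda t+\int_0^t\Delta(v(Z),\delta)\,ds+M(t),\label{eq:itog}\\
J(t)+V_\alpha(Z(t))&=V_\alpha(z)+\int_0^t\big[\alpha V_\alpha(Z)+\Delta(b\cdot\nabla V_\alpha(Z),\delta)\big]ds+M_\alpha(t),\label{eq:itoV}
\end{align}
where $M=\int\nabla g(Z)\cdot dX$ and $M_\alpha=\int\nabla V_\alpha(Z)\cdot dX$ are martingales.
\end{lemma}

\begin{lemma}\label{lem:minor}
Let $B\subset\R^d_+$ be compact, and let $A$ be a Borel set of positive measure contained in a closed ball $D\subset\cO$. There is $\varepsilon>0$ such that $\PP(Z(s+1)\in A)\ge\varepsilon\,\PP(Z(s)\in B)$ for every control and every $s\ge0$.
\end{lemma}

Because $g$ may grow quadratically, a finite average cost gives no direct control of $\E g(Z(t))/t$. We therefore take lower bounds from (\ref{eq:itoV}), whose test function grows only linearly. This is why competing controls need no stability condition.

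\begin{theorem}\label{thm:opt}
Assume (A1)--(A3), and fix $z\ge0$.
\begin{itemize}
\item[i)] Under the policy $\delta^*$ of (\ref{eq:policy}), the system (\ref{eq:Z})--(\ref{eq:L}) has a pathwise unique strong solution.
\item[ii)] Under every control,
\[
\liminf_{t\to\infty}\frac{\cC(t)}t\ge\beta^*\ \text{ almost surely},\qquad \liminf_{t\to\infty}\frac{\E\,\cC(t)}t\ge\beta^*.
\]
\item[iii)] Under $\delta^*$, $\cC(t)/t\to\beta^*$ almost surely and $\E\,\cC(t)/t\to\beta^*$.
\item[iv)] A stationary Markov policy is optimal if and only if it equals $\delta^*$ Lebesgue almost everywhere.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $Z$ and $Z'$ be two solutions on the same filtered space with the same $X$, and let $\delta$ and $\delta'$ be their controls. Let $\bar Z$ and $\bar J$ correspond to the control $\bar\delta=(\delta+\delta')/2$. The function $(L+L')/2$ is feasible for its input, so $\bar Z\preceq(Z+Z')/2$. By (A3) and the convexity and monotonicity of $g$,
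\[
\bar J(t)+g(\bar Z(t))\le\tfrac12\big[J(t)+g(Z(t))\big]+\tfrac12\big[J'(t)+g(Z'(t))\big].
\]
By (\ref{eq:itog}), the right side has mean $g(z)+\lambda t$. Applying (\ref{eq:itog}) to the left side gives $\E\int_0^t\Delta(v(\bar Z),\bar\delta)\,ds=0$. By Proposition~\ref{prop:v} and Lemma~\ref{lem:path}, $\bar Z$ spends no time in the sets $\{v=r_k\}$. Hence $\bar\delta\in\{0,1\}^K$ at almost all times. Since $\delta$ and $\delta'$ also take values in $\{0,1\}^K$, they agree at almost all times, and $Z=Z'$. Weak existence and pathwise uniqueness imply strong existence \citep[Theorem IX.1.7]{RY}. We apply this to the equation $d\xi=[\theta_0+b\,\mu\cdot\delta^*(\Gamma(\xi)(t))]\,dt+dX$.

ii) The gradient of $V_\alpha$ is bounded, so $M_\alpha(t)=o(t)$ almost surely. Also $X^*(t)=o(t)$ and $V_\alpha\ge V_\alpha(0)$. From (\ref{eq:itoV}) and Lemma~\ref{lem:path} ii) we get, with a constant $C_\alpha$,
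\[
J(t)+C_\alpha\sqrt{J(t)}\ge\alpha V_\alpha(0)\,t-o(t)\qquad\text{almost surely}.
\]
Thus $\liminf J(t)/t\ge\alpha V_\alpha(0)$. Taking $\alpha=\alpha_n\downarrow0$ gives $\liminf J(t)/t\ge\lambda$. The first claim follows from (\ref{eq:CJ}), because $\kappa\cdot Z\ge0$. The second follows from Fatou's lemma, because $\cC\ge0$.

iii) The integral in (\ref{eq:itog}) vanishes under $\delta^*$, so
\begin{equation}\label{eq:upper}
J(t)\le g(z)+\lambda t+M(t).
\end{equation}
Hence $\E J(t)\le g(z)+\lambda t$, and $\E|Z(t)|=O(\sqrt t)$ by Lemma~\ref{lem:path} ii). With (\ref{eq:CJ}) and ii), this proves $\E\,\cC(t)/t\to\beta^*$.

For the almost sure limit, let $N(t)=t+J(t)$. Lemma~\ref{lem:path} ii) gives $\sup_{s\le t}|Z(s)|=O(N(t)^{2/3})$ almost surely. By (\ref{eq:ggrowth}),
\[
\langle M\rangle(t)\le Ct+CJ(t)\sup_{s\le t}|Z(s)|=O(N(t)^{5/3}).
\]
A continuous martingale is a time-changed Brownian motion, so $M(t)=O(1+\langle M\rangle(t)^{11/20})=o(N(t))$. Now (\ref{eq:upper}) gives $\limsup J(t)/t\le\lambda$. Then $Z(t)=o(t)$, and (\ref{eq:CJ}) and ii) give the claim.

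iv) If $\delta(\cdot)=\delta^*$ almost everywhere, the integral in (\ref{eq:itog}) vanishes by Lemma~\ref{lem:path} iii), and the proof of iii) applies.

Conversely, let $\delta(\cdot)$ be optimal. By (\ref{eq:CJ}), $\limsup\E J(t)/t\le\lambda$. Lemma~\ref{lem:path} ii) then gives $\E V_\alpha(Z(t))=o(t)$, and (\ref{eq:itoV}) yields
\begin{equation}\label{eq:gap}
\limsup_{t\to\infty}\frac1t\,\E\int_0^t\Delta\big(b\cdot\nabla V_\alpha(Z),\delta(Z)\big)ds\le\lambda-\alpha V_\alpha(0).
\end{equation}
Suppose that $\delta\ne\delta^*$ on a set of positive measure. The sets $\{v=r_k\}$ are null, so $\Delta(v,\delta)$ is bounded away from zero on some set $A$ as in Lemma~\ref{lem:minor}. Since $b\cdot\nabla V_{\alpha_n}\to v$ uniformly on $A$, the same holds for $\Delta(b\cdot\nabla V_{\alpha_n},\delta)$, uniformly in large $n$. Letting $n\to\infty$ in (\ref{eq:gap}) gives $t^{-1}\int_0^t\PP(Z(s)\in A)\,ds\to0$. On the other hand, for $B=\{x\ge0:h\cdot x\le2\lambda+1\}$, Markov's inequality gives $\liminf t^{-1}\int_0^t\PP(Z(s)\in B)\,ds\ge\frac12$. This contradicts Lemma~\ref{lem:minor}.
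\end{proof}

\subsection{Further Structure of the Optimal Policy}\label{sec:shape}

Let $S_k=\{z\ge0:v(z)<r_k\}$ be the region in which activity $k$ is used. Every state can be written in exactly one way as $x+tb$, with $t\ge0$ and $x$ in
\[
\mathcal E=\{x\ge0:\ x_j=0\text{ for some $j$ with }b_j>0\}.
\]
For $x\in\mathcal E$, define the thresholds $z_k(x)=\inf\{t\ge0:v(x+tb)\ge r_k\}$.

\begin{theorem}\label{thm:nested}
Assume (A1)--(A3).
\begin{itemize}
\item[i)] In state $x+tb$, the policy $\delta^*$ uses activity $k$ if and only if $t<z_k(x)$. The thresholds are finite and nested, $z_1(x)\ge\dots\ge z_K(x)\ge0$, and $z_k(x)>z_{k+1}(x)$ whenever $k<K$ and $z_k(x)>0$.
\item[ii)] The region $S_k$ is nonempty if and only if $c_k<p\cdot R^{-1}b$. In that case it is a neighborhood of the origin in $\R^d_+$, and
\[
h\cdot z\le\bar\lambda+\big(\chi r_k-H(r_k)\big)^+\qquad\text{for all }z\in S_k.
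\]
\item[iii)] Inside $\cO$, the boundary of a nonempty $S_k$ is a hypersurface transversal to $b$, locally of class $C^{1,\nu}$ for every $\nu<1$.
\end{itemize}
\end{theorem}

\begin{proof}
The function $t\mapsto v(x+tb)$ is continuous, is nondecreasing because $g$ is convex, and tends to infinity by (\ref{eq:coercive}). If $z_k(x)>0$, it equals $r_k$ at $t=z_k(x)$. Since $r_1>\dots>r_K$, part i) follows.

The minimum of $v$ is $v(0)=0$. So $S_k$ is nonempty exactly when $r_k>0$, and it is then a relatively open set containing the origin. The function $\chi y-H(y)$ is convex and vanishes at $0$. On $[0,r_k]$ it is therefore at most $(\chi r_k-H(r_k))^+$, and (\ref{eq:coercive}) gives ii).

Part iii) follows from the implicit function theorem, since $v$ is locally $C^{1,\nu}$ in $\cO$ and $b\cdot\nabla v>0$ there.
\end{proof}

When $d=1$ and $b=1$, we have $\mathcal E=\{0\}$ and $r_k=p-c_k$. The policy $\delta^*$ uses no promotion for long queues, so it is admissible in the sense of \citet{ALT}. Theorems~\ref{thm:opt} and~\ref{thm:nested} thus contain their optimality theorem and its nested threshold corollary. The bound $\lambda\le\bar\lambda$ becomes their estimate $\beta^*\le p|\theta_0|+h\sigma^2/(2|\theta_0|)$, where $\sigma^2=\Sigma$.

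A network can also move in directions other than $b$. Call a stationary Markov policy \emph{monotone} if $\delta(z)\ge\delta(z')$ for all states $z\preceq z'$. Arrivals move the state up in the workload order, and service at station $j$ moves it down, in the direction $-R_j$. So under a monotone policy, arrivals never turn an activity on and service never turns one off.

Let $0$ denote the source of promoted participants. We say that $0$ \emph{feeds} station $j$ if $b_j>0$, and that station $i$ feeds $j$ if $P_{ij}>0$. By (A2), every station can be reached from $0$ along such links. Each station has exactly one feeder in a line of stations entered at the first, in a system of parallel sites, and more generally in a tree rooted at $0$. Other arrivals are part of $X$ and $\theta_0$ and may enter anywhere.

To treat networks with merges, we compare $g$ with the holding cost of the unpromoted fluid network,
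\[
\Phi(z)=\int_0^\infty h\cdot\Pi(z+\theta_0t)\,dt,\qquad z\ge0 .
\]

\begin{lemma}\label{lem:fluid}
Fix $(P,b,\theta_0,\Sigma,h)$ as in (A1)--(A3), and fix $\rho>0$. Let the $n$th model have $K=1$, $c_1=1$, $\mu_1=1/(n\rho)$ and any $p\ge0$ with $p\cdot a=1+n\rho$. Let $z\in\cO$ and $\varepsilon>0$.
\begin{itemize}
\item[i)] If $\Phi(z+\varepsilon b)-\Phi(z)<\varepsilon\rho$, then $\delta_1^*=1$ near $nz$ for all large $n$.
\item[ii)] If $z-\varepsilon b\ge0$ and $\Phi(z)-\Phi(z-\varepsilon b)>\varepsilon\rho$, then $\delta_1^*=0$ near $nz$ for all large $n$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:mono}
Fix $P$ and $b$ satisfying (A2).
\begin{itemize}
\item[i)] Suppose that each station has exactly one feeder. Then, for all data satisfying (A1) and (A3), $v$ is nondecreasing for $\preceq$ and $\delta^*$ is monotone. Moreover, $\nabla v>0$ in $\cO$, and
\begin{equation}\label{eq:lip}
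|z_k(x)-z_k(x')|\le\max_j\frac{|(R^{-1}(x-x'))_j|}{a_j},\qquad x,x'\in\mathcal E.
\end{equation}
\item[ii)] Suppose that some station has at least two feeders. Then, for every positive definite $\Sigma$, there are data satisfying (A1) and (A3), with $K=1$, for which no optimal stationary Markov policy is monotone.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of i)]
Let $\pi(j)$ be the feeder of $j$. Then $a_j=b_j$ if $\pi(j)=0$, and $a_j=P_{\pi(j)j}\,a_{\pi(j)}$ otherwise. For $y=(y_0,\dots,y_d)\in\R^{d+1}$, define
\[
\Lambda y=\sum_{j=1}^da_jy_jR_j-y_0b,\qquad\text{so that}\qquad(\Lambda y)_j=a_j\,(y_j-y_{\pi(j)}).
\]
We show that $V_\alpha\circ\Lambda$ is submodular.

Take $y,y'\in\R^{d+1}$ and controls $\delta,\delta'$ started from $\Lambda y,\Lambda y'$. Let $Y_0=y_0-U$ and $Y_j=y_j+L_j/a_j$, and define $Y'$ likewise. Then $Z(t)=X(t)+\theta_0t+\Lambda Y(t)$. The requirement $Z(t)\ge0$ is a lower bound on each difference $Y_j(t)-Y_{\pi(j)}(t)$, and $Y'$ obeys the same bounds. Hence so do $Y\wedge Y'$ and $Y\vee Y'$.

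Set $(\delta^\wedge,\delta^\vee)=(\delta,\delta')$ when $Y_0\le Y_0'$, and $(\delta^\wedge,\delta^\vee)=(\delta',\delta)$ otherwise. Two Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Therefore
\[
Y_0(t)\wedge Y_0'(t)=y_0\wedge y_0'-\int_0^t\mu\cdot\delta^\wedge\,ds .
\]
For $j\ge1$, the functions $a_j(Y_j\wedge Y_j'-y_j\wedge y_j')$ are nonnegative and nondecreasing. They are thus feasible for the control $\delta^\wedge$ started from $\Lambda(y\wedge y')$, and Lemma~\ref{lem:refl} gives
\[
Z^\wedge(t)\preceq X(t)+\theta_0t+\Lambda(Y\wedge Y')(t).
\]
The same holds with $\vee$ in place of $\wedge$. Adding the two gives $Z^\wedge+Z^\vee\preceq Z+Z'$. Also $\hat c(\delta^\wedge)+\hat c(\delta^\vee)=\hat c(\delta)+\hat c(\delta')$. Taking discounted costs and minimizing over $\delta$ and $\delta'$, we get
\[
V_\alpha(\Lambda(y\wedge y'))+V_\alpha(\Lambda(y\vee y'))\le V_\alpha(\Lambda y)+V_\alpha(\Lambda y').
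\]

This inequality passes to $g$. The map $\Lambda$ is onto, so any $x$ equals $\Lambda y^\circ$ for some $y^\circ$. For $s,t>0$, obtain $y$ from $y^\circ$ by adding $s$ to coordinate $0$, and $y'$ by adding $t/a_j$ to coordinate $j$. Then
\[
g(x)-g(x-sb)\le g(x+tR_j)-g(x+tR_j-sb).
\]
Dividing by $s$ and letting $s\downarrow0$ gives $v(x)\le v(x+tR_j)$ on $\R^d$. So $v$ is nondecreasing for $\preceq$, and $\delta^*$ is monotone. In particular $\nabla v\ge0$ in $\cO$, and Proposition~\ref{prop:v} with $e=e_j$ makes each inequality strict.

Finally, let $m$ be the right side of (\ref{eq:lip}). Then $x+tb\preceq x'+(t+m)b$ for all $t$, so $z_k(x')\le z_k(x)+m$. Exchanging $x$ and $x'$ gives (\ref{eq:lip}).
\end{proof}

\begin{proof}[Proof of ii)]
We look for states in which moving work upstream lowers the fluid marginal cost of inflow.

\emph{Step 1: tracing participants backward.} Let $Q_{lm}=P_{ml}a_m/a_l$. Since $Ra=b$, we have $\sum_mQ_{lm}+b_l/a_l=1$. Consider the Markov chain that moves from $l$ to $m$ with probability $Q_{lm}$ and is absorbed at $0$ with probability $b_l/a_l$. It is absorbed almost surely, because $Q$ is similar to $P^\top$.

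Let $j$ have at least two feeders. Choose one that is closest to $0$ in the graph of links, and let $i$ be another. Then $i$ is a station different from $j$. A shortest path from $0$ to the first feeder, followed by its link to $j$, avoids $i$. Hence the probability $q$ that the chain started at $j$ ever visits $i$ is less than one. It is positive because $Q_{ji}>0$.

Use the coordinates $y_l(x)=(R^{-1}x)_l/a_l$. In them, $y(b)=\one$, $y(R_i)=e_i/a_i$ and $x_l=a_l(y-Qy)_l$. So $y(\Pi x)$ is the least vector $y'\ge y(x)$ with $y'\ge Qy'$. This least superharmonic majorant is the value of optimally stopping the chain with reward $y(x)$, and reward zero after absorption. That is,
\begin{equation}\label{eq:stop}
y_l(\Pi x)=\max_{B\subset\{1,\dots,d\}}\ \sum_{m\in B}y_m(x)\,\PP_l(\text{the chain first meets $B$ at $m$}).
\end{equation}

\emph{Step 2: choosing the data.} For $N\ge1$, define $\theta_0=-R\gamma$ and $h$ by
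\begin{align*}
&\gamma_i=a_i,\qquad\gamma_j=\tfrac{1+q}2\,a_j,\qquad\gamma_l=Na_l\quad(l\ne i,j),\\
&(R^\top h)_j=1/a_j,\qquad(R^\top h)_l=1/(Na_l)\quad(l\ne j).
\end{align*}
These satisfy (A1) and (A3), and $h\cdot x=y_j(x)+N^{-1}\sum_{l\ne j}y_l(x)$. Let $\Phi_N$ be the fluid cost, fix $z\ge0$, and write $y=y(z)$.

By (\ref{eq:stop}), $0\le y_l(\Pi(z+\theta_0t))\le(\max_my_m-t/2)^+$ for all $l$ and $N$. Fix $t>0$ and take $l=j$ in (\ref{eq:stop}). If the chain can first meet $B$ outside $\{i,j\}$, the value of $B$ tends to $-\infty$ as $N\to\infty$. Every other $B$ has the same value as $\{j\}$, $\{i\}$ or $\emptyset$. By dominated convergence,
\[
\Phi_N(z)\to\Phi_\infty(z):=\int_0^\infty\max\big\{y_j-\tfrac{1+q}2t,\ q(y_i-t),\ 0\big\}\,dt .
\]
On the open set $\mathcal U=\{z:qy_i<y_j<\frac{1+q}2y_i\}$, the first two terms cross at time $2(y_j-qy_i)/(1-q)<y_i$. There we find
\[
\Phi_\infty=\frac{qy_i^2}2+\frac{(y_j-qy_i)^2}{1-q},\qquad b\cdot\nabla\Phi_\infty=2y_j-qy_i>0 .
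\]
The last expression is strictly decreasing in the direction $R_i$.

The set $\mathcal U$ meets $\cO$. Indeed, $a_iy_l(e_i)$ is the expected number of visits to $i$ by the chain started at $l$, so $y_j(e_i)=qy_i(e_i)>0$. Hence the open set $\mathcal U$ contains the point $e_i+\varepsilon b$ of the closed orthant for small $\varepsilon>0$.

\emph{Step 3: conclusion.} Choose $z$ and $z'=z+\tau R_i$, with $\tau>0$, both in $\mathcal U\cap\cO$. Choose $\rho$ with $b\cdot\nabla\Phi_\infty(z')<\rho<b\cdot\nabla\Phi_\infty(z)$. For small $\varepsilon>0$,
\[
\Phi_\infty(z'+\varepsilon b)-\Phi_\infty(z')<\varepsilon\rho<\Phi_\infty(z)-\Phi_\infty(z-\varepsilon b).
\]
Fix $N$ so large that $\Phi_N$ satisfies the same inequalities. By Lemma~\ref{lem:fluid}, for large $n$ we have $\delta_1^*=0$ near $nz$ and $\delta_1^*=1$ near $nz'$. By Theorem~\ref{thm:opt} iv), any optimal stationary Markov policy has $\delta_1(x)=0$ and $\delta_1(x+n\tau R_i)=1$ for almost every $x$ near $nz$. Since $x\preceq x+n\tau R_i$, it is not monotone.
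\end{proof}

\section{A Two-Station Example}\label{sec:ex}

Consider a clinic in which screening (station 1) is followed by vaccination (station 2), so that $P_{12}=1$ and $P_{21}=0$. Let $\theta_0=(-1,-\frac12)$, $\Sigma=3I$ and $h=(1,1)$. Then $\gamma=(1,\frac32)$ and $\varepsilon_0=\frac34$.

Suppose first that every promoted participant is screened, so $b=(1,0)$ and $a=(1,1)$. Take the four activities in the example of \citet{ALT}, with $c=(5,8,20,50)$ and $\mu=(0.5,0.7,0.175,2.625)$, and let $p=(4,6)$. Then $r=(5,2,-10,-40)$, $\eta=3.9$, $\bar\lambda=7.9$ and $\chi=1.5$. By Theorem~\ref{thm:nested}, activities 3 and 4 are never used, and activities 1 and 2 are both on when the clinic is nearly empty. Since $H(2)=2.4$ and $H(5)=3.9$, activity 2 is off whenever $z_1+z_2>8.5$, and activity 1 is off whenever $z_1+z_2>11.5$. By Theorem~\ref{thm:mono} i), completing screenings never turns either activity off.

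Now let half of the promoted participants skip screening, so $b=(1,1)$ and station 2 has two feeders. For $0<z_2<z_1/2$, the fluid queue at station 2 empties first, and
\[
\Phi(z)=\tfrac12z_1^2+z_2^2,\qquad b\cdot\nabla\Phi(z)=z_1+2z_2 .
\]
This marginal cost is $14$ at $(12,1)$ and $16$ at $(10,3)$. Take the single activity and the penalties of Lemma~\ref{lem:fluid}, with $\rho=15$ and $n$ large. Promotion is on in state $(12n,n)$ and off in state $(10n,3n)$. The second state is reached from the first by completing $2n$ screenings, which lengthen the line that direct arrivals must join.

\section{Concluding Remarks}\label{sec:conc}

Under (A1)--(A3), the nested threshold rule for a single clinic queue remains optimal in an open Brownian network, against all adapted controls. One function of the state, the marginal cost of inflow, governs all the activities. That function is monotone in the workload for all admissible data exactly when promoted flows never merge. We have not treated activities with different inflow directions, or holding costs that violate $R^\top h\ge0$. We also leave open whether, in networks with merges, the optimal policy is always monotone in each queue length separately, which is a weaker property than monotonicity in the workload.

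\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:refl}]
For continuous $l$, let $\Psi(l)_j(t)=\sup_{s\le t}[(P^\top l(s))_j-\xi_j(s)]^+$. The map $\Psi$ preserves order. With $w=R^{-1}\one$ we have $P^\top w=w-\one$. So $\Psi$ is a contraction, with modulus at most $1-1/\max_jw_j$, in the norm $\max_j\sup_{s\le t}|l_j(s)|/w_j$. Its fixed point $L$ is feasible and is Lipschitz in $\xi$, which gives iii). A feasible $\tilde L$ satisfies $\tilde L\ge\Psi(\tilde L)\ge\Psi^2(\tilde L)\ge\cdots$, so $\tilde L\ge L$, which gives i). By the one-dimensional Skorokhod lemma, the conditions in ii) are equivalent to $L=\Psi(L)$. The function $L(t+\cdot)-L(t)$ satisfies them for the shifted input, which gives the rest of ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
For i), restart at time $s$ and compare the input with the constant path $Z(s)$, which is its own reflection. The drift is bounded, so Lemma~\ref{lem:refl} iii) gives the estimate with some constant $C_1$.

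For ii), let $m=|Z(t)|-|z|-C_1X^*(t)$ and suppose that $m>0$. Part i) with $s=0$ gives $m\le C_1t$. It also gives $|Z(s)|\ge m-C_1(t-s)$ for $s\le t$. Integrating over $[t-m/C_1,t]$ yields $m^2/(2C_1)\le\int_0^t|Z|\,ds\le J(t)/\min_jh_j$.

For iii), $Z_j$ is a continuous semimartingale with quadratic variation $\Sigma_{jj}t$. By the occupation times formula it spends zero time at $0$. It remains to consider a null Borel set $A\subset\cO$. Fix $t>0$, and let $\xi=Z-RL$. By Girsanov's theorem, $\xi$ is a $(0,\Sigma)$ Brownian motion on $[0,t]$ under an equivalent measure. If $Z(t)\in A$, then $Z(t)=Z(s)+\xi(t)-\xi(s)$ for some rational $s<t$. Each of these countably many variables has a density, so $\PP(Z(t)\in A)=0$. Now apply Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By Lemma~\ref{lem:refl} iii), the cost of a fixed control is finite and is Lipschitz in $x$ with constant $C/\alpha$. Hence the same holds for $V_\alpha$.

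Take a convex combination of two initial states, and the same combination of two controls. The corresponding combination of regulators is feasible for the combined input. By Lemma~\ref{lem:refl} i) and (A3), the resulting cost is at most the combination of the two costs. This proves convexity.

Let $x'=x+Rl$ with $l\ge0$, and use the same control from both points. Then $l+L'$ is feasible from $x$, so $Z\preceq Z'$. This proves monotonicity. Restarting at time $0$ shows that $x$ and $\Pi x$ produce the same process $Z$. Since $\Pi x\succeq0$, we get $V_\alpha(x)=V_\alpha(\Pi x)\ge V_\alpha(0)$.

For (\ref{eq:DPP}), work on the canonical space. Given the path of $X$ up to time $t$, the remainder of a control is a control for the shifted Brownian motion. With Lemma~\ref{lem:refl} ii), this gives ``$\ge$''. For ``$\le$'', partition $\R^d$ into countably many Borel cells of diameter at most $\varepsilon$, and choose an $\varepsilon$-optimal control for one point of each cell. From time $t$ on, use the control of the cell that contains $Z(t)$. By the Lipschitz bound, the loss is at most $(1+2C/\alpha)\varepsilon$.
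\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:disc}]
By Lemma~\ref{lem:reg} and Rademacher's theorem, $V_\alpha$ has a second-order Taylor expansion at almost every $z\in\cO$. Fix such a $z$. The remainder at $z+x$ is $o(|x|^2)$ as $x\to0$. It is $O(|x|^2)$ globally, because $V_\alpha$ is Lipschitz.

By Lemma~\ref{lem:path} i), $|Z(t)-z|+|L(t)|\le C(X^*(t)+t)$, and $L(t)=0$ unless this bound is at least $\min_jz_j$. Thus, as $t\downarrow0$ and uniformly over controls, $\E|L(t)|^2=o(t^2)$ and the expected remainder is $o(t)$. Since $U(t)=O(t)$, we obtain
\[
\E V_\alpha(Z(t))=V_\alpha(z)+t\,\cA V_\alpha(z)+\E U(t)\;b\cdot\nabla V_\alpha(z)+o(t),
\]
again uniformly. Substituting into (\ref{eq:DPP}) gives
\[
0=t\big(\cA V_\alpha(z)-\alpha V_\alpha(z)+h\cdot z\big)+\inf_\delta\E\int_0^t\big[\hat c(\delta)+(\mu\cdot\delta)\,b\cdot\nabla V_\alpha(z)\big]ds+o(t).
\]
The infimum equals $tH(b\cdot\nabla V_\alpha(z))$, so the equation holds almost everywhere. It expresses $\tr(\Sigma D^2V_\alpha)$ as a locally Lipschitz function, and (E1) completes the proof.
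\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ito}]
Let $F$ be $g$ or $V_\alpha$, and apply It\^o's formula to its mollifications. They converge to $F$ in $C^1_{\rm loc}(\R^d)$. Their Hessians are bounded on compact sets and converge to $D^2F$ in $\cO$, where $Z$ spends almost all of its time. After localization, dominated convergence gives
\[
F(Z(t))=F(z)+\int_0^t\big[\cA F+(\mu\cdot\delta)\,b\cdot\nabla F\big](Z)\,ds+\int_0^t\nabla F(Z)\cdot dX+\sum_j\int_0^tR_j\cdot\nabla F(Z)\,dL_j .
\]
The last sum vanishes by (\ref{eq:L}) and (\ref{eq:BC}). Now add $J(t)$, and use (\ref{eq:B}) or Lemma~\ref{lem:disc}. The stochastic integrals are martingales, because $\nabla F$ grows at most linearly and $\sup_{s\le t}|Z(s)|$ has finite moments by Lemma~\ref{lem:path} i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Let $\tilde\PP$ be the Girsanov measure that removes the drift of the input $\xi$ on $[s,s+1]$. The drift is bounded, so the Cauchy--Schwarz inequality gives
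\[
\tilde\PP(Z(s+1)\in A\mid\mathcal F_s)^2\le C\,\PP(Z(s+1)\in A\mid\mathcal F_s).
\]
It suffices to bound the left side from below on $\{Z(s)\in B\}$.

The straight path that runs from $Z(s)$ to the center of $D$ in time $\frac12$ stays in the orthant, so it is its own reflection. Under $\tilde\PP$, the restarted input stays within any fixed distance of this path with a probability that is bounded below, uniformly over $Z(s)\in B$. By Lemma~\ref{lem:refl} iii), the conditional probability that $Z(s+\frac12)\in D$ is therefore bounded below. Finally, Brownian motion killed on leaving $\cO$ has a positive continuous transition density at time $\frac12$, which is bounded below on $D\times D$. As $A\subset D$ has positive measure, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluid}]
Fix $x\ge0$, and let $l(t)$ be the least $l\ge0$ with $x+\theta_0t+Rl\ge0$. Each component of $l(\cdot)$ is continuous, convex and nonnegative, and vanishes at $0$. Hence it is nondecreasing. So $l(\cdot)$ is the least feasible function for the path $x+\theta_0t$, whose reflection is therefore $\Pi(x+\theta_0t)$. This reflection vanishes for $t\ge T$, where $T$ is any time with $\gamma T\ge R^{-1}x$.

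Let $\lambda_n$, $g_n$, $v_n$ and $H_n$ belong to the $n$th model. There $r_1=n\rho$ and $\eta=1$. Thus $\lambda_n$ and $H_n(v_n)$ are bounded, and (\ref{eq:ggrowth}) holds, uniformly in $n$. Let $Z_n$ be the process with $\delta=0$ started from $nx$. By (\ref{eq:itog}),
\[
g_n(nx)=\E\Big[\int_0^{nT}\big(h\cdot Z_n+H_n(v_n(Z_n))-\lambda_n\big)ds+g_n(Z_n(nT))\Big].
\]
The process $Z_n(nt)/n$ is the reflection of $x+\theta_0t+X(nt)/n$. By Lemma~\ref{lem:refl} iii), it converges to $\Pi(x+\theta_0t)$ in mean square, uniformly on $[0,T]$. In particular $\E|Z_n(nT)|^2=o(n^2)$. Dividing the display by $n^2$ gives $g_n(nx)/n^2\to\Phi(x)$.

By convexity,
\[
\frac{g_n(nz)-g_n(nz-n\varepsilon b)}{\varepsilon n^2}\le\frac{v_n(nz)}n\le\frac{g_n(nz+n\varepsilon b)-g_n(nz)}{\varepsilon n^2}.
\]
For large $n$, it follows that $v_n(nz)<n\rho=r_1$ in case i), and $v_n(nz)>r_1$ in case ii). Since $v_n$ is continuous, the same inequality holds near $nz$.
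\end{proof}

\end{document}
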